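# A CHARACTERIZATION OF THE LINEAR IMAGES OF CENTRAL PATHS IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which curves are linear images of central paths of primal-dual strictly feasible semidefinite programs. A curve $f(\mu)$, $\mu>0$, is such an image, exactly and with the same parameter $\mu$, if and only if it is analytic, algebraic and $O(1+\mu)$. The program can be chosen strictly complementary if and only if $f$ also extends analytically to $\mu=0$. Diagonal blocks of order at most two always suffice, while linear programs do not. We also characterize the principal submatrices of central paths. Finally, we fix a compact semidefinite representable set and a linear objective. A curve in this set, parametrized by the objective value, is the projected central path of some compact, strictly feasible formulation of the set if and only if it is analytic and algebraic and the slices of constant objective value have uniformly bounded asymmetry about it. The proofs complete a given matrix curve to a central path by means of a positivity certificate for algebraic functions. The resulting programs have real data, and no bound on their size is given.

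**Key words.** Semidefinite programming, central path, strict complementarity, Nash function, extended formulation.

**AMS subject classifications.** 90C22, 90C51, 14P20.

## 1. Introduction

A good deal is known about what the central path of a semidefinite program (SDP) must do. It is an analytic arc of an algebraic curve, whose degree is studied in [2, 11]. Luo, Sturm and Zhang [12] showed that it grows at most linearly in the parameter $\mu$. Under strict complementarity, they proved that it approaches the analytic center of the optimal set at the rate $O(\mu)$, so that it is not tangent to that set, and Halická [8] proved that it extends analytically to $\mu=0$. Without strict complementarity the limit need not be the analytic center [9], and fractional powers of $\mu$ appear. These are analyzed in [2, 3] and, for weighted paths, in [13].

Less is known about what the central path *can* do. In linear programming, redundant constraints can force it to pass near every vertex of a Klee-Minty cube [6], and its total curvature can be exponential [1]. Smooth convex programs can have central paths with infinitely many oscillations [7]. These constructions exhibit particular kinds of behavior, but they do not prescribe a path exactly. For linear programs there is in fact a hidden obstruction to doing so, namely the reality (hyperbolicity) property of central curves studied by De Loera, Sturmfels and Vinzant [5].

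This paper asks whether the coordinates of an SDP central path obey any law beyond those in the first paragraph. We show that they do not. Every analytic and algebraic curve $f(\mu)$ that satisfies the growth bound $O(1+\mu)$ of [12, Lemma 3.1] is, for all $\mu>0$, a linear image of a central path. If $f$ is analytic at $0$, the program can be taken strictly complementary (Theorem 4.4). This follows from a characterization of the principal submatrices of central paths (Theorem 4.3).

Almost the same freedom remains when the optimization problem is fixed and only its semidefinite formulation varies. For a compact feasible set, the only geometric restriction on the projected path is that it stay uniformly deep in the slices of constant objective value (Theorem 5.3). For instance, the volumetric path of a polytope is exactly the projection of an ordinary central path of a second-order cone formulation of that polytope. To our knowledge, no characterization of this kind has been given before.

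The analysis in [12] draws its estimates from the orthogonality of primal and dual displacements along the path. We use this relation in the opposite direction. An arbitrary matrix curve violates it by a *defect*, which is a function of two parameter values and is additive over diagonal blocks. We cancel the defect by appending blocks of order one and two. To find them, we write functions of two variables as sums of terms $\alpha(x)\beta(z)(u(x)-u(z))^2$ with $\alpha,\beta\ge0$. Decompositions of this type are modeled on the work of Scheiderer [15], who used sums of squares of rank two tensors to represent planar convex sets by second-order cones. The additional difficulty here is that every appended block brings a defect of its own, and the cancellation has to end after finitely many blocks.

Section 2 gives the necessary conditions and a criterion for a curve to be a central path. Section 3 develops the positivity certificates, and Section 4 uses them to complete a curve to a central path. Prescribed feasible sets are treated in Section 5, and Section 6 contains concluding remarks.

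**Notation.** The space of symmetric matrices of order $n$ is $\mathcal S^n$, with inner product $X\bullet Y=\operatorname{tr}XY$. The block diagonal matrix with blocks $X$ and $Y$ is $X\oplus Y$. For a curve $Y(\mu)\succ0$, $\mu>0$, scalar curves included, we put
$$Y^\sharp(\mu):=\mu\,Y(\mu)^{-1}.$$
The constants in $O(\cdot)$ and $\Theta(\cdot)$ are uniform over the stated range of parameters, but may depend on the curve or program. For a positive definite matrix, $\Theta(\cdot)$ refers to all its eigenvalues.

A function $u$ on an open interval is a *Nash function* if it is real analytic and $P(x,u(x))\equiv0$ for some nonzero real polynomial $P$. Equivalently, $u$ is analytic and semialgebraic [4, Chapter 8]. A Nash function has a convergent Puiseux expansion at each end of its interval. A curve is Nash if its entries are.

## 2. Problem formulation

We consider the pair of programs
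$$\min\{C\bullet X:\ A^{(i)}\bullet X=b_i,\ i=1,\dots,m,\ \ X\succeq0\},\tag{P}$$
$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA^{(i)}+Z=C,\ \ Z\succeq0\Big\},\tag{D}$$
with real data and $X,Z\in\mathcal S^n$. Every SDP in this paper, given or constructed, is required to satisfy the following condition.

ASSUMPTION 2.1. *Both* (P) *and* (D) *have positive definite feasible solutions.*

For each $\mu>0$ there is then a unique feasible pair with $X(\mu)Z(\mu)=\mu I$. We call $X(\mu)$ the *central path*; its dual counterpart is $Z=X^\sharp$. The central path is Nash on $(0,\infty)$, by the implicit function theorem and the Tarski-Seidenberg theorem.

The SDP is *strictly complementary* if some feasible pair satisfies $X^*Z^*=0$ and $X^*+Z^*\succ0$. In that case we choose an orthonormal basis adapted to the ranges of $X^*$ and $Z^*$. We write $X_B$ and $X_N$ for the corresponding diagonal blocks of a matrix $X$, and $X_U$ for its off-diagonal block. We use two published facts about strictly complementary programs. First, by [12, Theorem 3.5],
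$$X_B(\mu)=\Theta(1),\qquad X_N(\mu)=\Theta(\mu),\qquad \|X_U(\mu)\|=O(\mu)\qquad(0<\mu<1).\tag{2.1}$$
Second, the central path extends analytically to $\mu=0$ [8].

The argument of [12, Lemma 3.1] yields a necessary condition for all programs.

LEMMA 2.2. *Every principal submatrix $Y$ of a central path satisfies*
$$Y(\mu)\bullet Y^\sharp(\nu)=O(\mu+\nu)\qquad(\mu,\nu>0).\tag{2.2}$$
*Every positive definite curve satisfying* (2.2) *has $\|Y(\mu)\|+\|Y^\sharp(\mu)\|=O(1+\mu)$.*

*Proof.* The matrices $X(\mu)-X(\nu)$ and $Z(\mu)-Z(\nu)$ are orthogonal, so
$$X(\mu)\bullet Z(\nu)+X(\nu)\bullet Z(\mu)=n(\mu+\nu).$$
We may suppose that $Y$ is a leading submatrix. The block inversion formula gives $Y^{-1}\oplus0\preceq X^{-1}$. Hence $Y(\mu)\bullet Y^\sharp(\nu)\le X(\mu)\bullet Z(\nu)\le n(\mu+\nu)$. For the last statement, fix one of the two parameters in (2.2) at $1$. □

The next lemma is our means of producing central paths. It places a curve and its dual side by side, as in the usual self-dual formulation of an SDP.

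LEMMA 2.3. *Let $W$ be a positive definite curve of order $k$ such that*
$$(W(\mu)-W(\nu))\bullet(W^\sharp(\mu)-W^\sharp(\nu))=0\qquad(\mu,\nu>0).\tag{2.3}$$
*Then $X:=W\oplus W^\sharp$ satisfies*
$$X(\mu)\bullet X^\sharp(\nu)=k(\mu+\nu),\tag{2.4}$$
*and $X$ is the central path of an SDP whose equality constraints define the affine hull of the curve $X$. If $W$ and $W^\sharp$ extend analytically to $0$, then $(X(0),X^\sharp(0))$ is a strictly complementary optimal pair.*

*Proof.* Since $X^\sharp=W^\sharp\oplus W$, expanding (2.3) gives (2.4). It follows that
$$(X(\mu)-X(1))\bullet(X^\sharp(\nu)-X^\sharp(1))=0\qquad(\mu,\nu>0).$$
Let the $A^{(i)}$ be a basis of the orthogonal complement of $\operatorname{Span}\{X(\mu)-X(1):\mu>0\}$, and put $b_i=A^{(i)}\bullet X(1)$ and $C=X^\sharp(1)$. Then $X(\mu)$ and $X^\sharp(\mu)$ are feasible and positive definite, and their product is $\mu I$.

In the analytic case, put $Z=X^\sharp$. Then $X(0)Z(0)=0$ and $X'(0)Z(0)+X(0)Z'(0)=I$. A common null vector $v$ of $X(0)$ and $Z(0)$ therefore satisfies $v^Tv=0$. □

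## 3. Positivity certificates for Nash functions

This section does not involve semidefinite programs. Let $\mathcal N$ be the ring of functions on $[0,1]$ that extend to Nash functions on a neighborhood of $[0,1]$. Let $\mathcal R$ be the ring of finite sums of products $f(x)g(z)$ with $f,g\in\mathcal N$. We write
$$\Delta u:=u(x)-u(z),$$
so that $\Delta x=x-z$. The ideal of $\mathcal R$ generated by all $\Delta u$, $u\in\mathcal N$, is denoted $\mathcal I$.

The quotient $\Delta u/\Delta x$ need not belong to $\mathcal R$. To get around this, we use a classical substitution that turns an algebraic function into a simple root of its equation.

LEMMA 3.1. *For each $u\in\mathcal N$ there are $v\in\mathcal N$ and a polynomial $F(x,V)$ such that $u\in\mathbb R[x,v]$, $|v|<1$ and $F(x,v(x))=0$ on $[0,1]$, and $\partial_VF>0$ on $[0,1]\times[-1,1]$.*

*Proof.* Let $P\ne0$ have the least degree in $V$ among the polynomials with $P(x,u(x))\equiv0$. Then $\partial_VP(x,u(x))$ is not identically zero. Write it as $\sigma\omega$, where $\sigma$ is a polynomial with all its zeros in $[0,1]$, and $\omega\in\mathcal N$ has no zero there. Changing the sign of $P$ if necessary, we have $\omega>0$.

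By Hermite interpolation there is a polynomial $p_0$ with $u-p_0\in\sigma^2\mathcal N$. Modulo $\sigma^2\mathcal N$ we have $P(x,p_0)\equiv0$ and $\partial_VP(x,p_0)\equiv\sigma\omega$. These two polynomials are therefore divisible by $\sigma^2$ and $\sigma$ respectively. By Taylor's formula,
$$P_1(x,V):=\sigma^{-2}P(x,p_0+\sigma V)$$
is a polynomial. The function $u_1:=(u-p_0)/\sigma\in\mathcal N$ satisfies $P_1(x,u_1)=0$ and $\partial_VP_1(x,u_1)=\omega>0$.

Choose $\epsilon>0$ such that $\partial_VP_1>0$ whenever $x\in[0,1]$ and $|V-u_1(x)|\le2\epsilon$. Choose a polynomial $p_1$ with $|u_1-p_1|<\epsilon$ on $[0,1]$. Then $v=(u_1-p_1)/\epsilon$ and $F(x,V)=P_1(x,p_1+\epsilon V)$ have the required properties. □

For such $v$ and $F$, define the polynomials
$$E:=\frac{F(x,V)-F(x,V')}{V-V'},\qquad H:=\frac{F(z,V')-F(x,V')}{x-z}.$$
The first is positive on $[0,1]\times[-1,1]^2$. Substituting $V=v(x)$ and $V'=v(z)$ turns both into elements of $\mathcal R$, and
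$$E\,\Delta v=H\,\Delta x.\tag{3.1}$$
A first consequence is a Taylor formula in $\mathcal R$.

LEMMA 3.2. *For $\varphi\in\mathcal R$ and $q\ge1$,*
$$\varphi-\sum_{i=0}^{q-1}c_i(z)(\Delta x)^i\in\mathcal I^q,\qquad\text{where }\ c_i(z):=\frac1{i!}\,\partial_x^i\varphi(z,z).$$

*Proof.* Every $h\in\mathcal R$ is congruent to $h(z,z)$ modulo $\mathcal I$. The restriction of $E$ to the diagonal is positive, hence invertible in $\mathcal N$. Thus (3.1) gives $\Delta v\in\mathcal R\Delta x+\mathcal I^2$. If $u\in\mathbb R[x,v]$, then $\Delta u\in\mathcal R\Delta x+\mathcal R\Delta v$. By Lemma 3.1 we obtain $\mathcal I=\mathcal R\Delta x+\mathcal I^2$.

It follows that each element of $\mathcal I^i$ is congruent modulo $\mathcal I^{i+1}$ to $c(z)(\Delta x)^i$ for some $c\in\mathcal N$. By induction, an expansion of the stated form exists. Elements of $\mathcal I^q$ vanish to order $q$ on the diagonal, so its coefficients are the Taylor coefficients. □

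A *multiplier set* is a finite set $\mathcal P\subset\mathcal N$ of functions that are positive on $[0,1]$, with $1\in\mathcal P$. Put $\bar{\mathcal P}:=\mathcal P\cup\{x,1-x\}$. We associate the following objects with $\mathcal P$.

- $\mathcal K$ is the convex cone generated by the products $\alpha(x)\beta(z)$ with $\alpha,\beta\in\bar{\mathcal P}$.
- $\mathcal H$ is the linear space of all $h\in\mathcal R$ such that $\Gamma\pm h\in\mathcal K$ for some constant $\Gamma$.
- We write $\varphi\le_{\mathcal P}\psi$ if $\psi-\varphi$ is a finite sum of terms $\alpha(x)\beta(z)(\Delta u)^2$, with $\alpha,\beta\in\bar{\mathcal P}$ and arbitrary $u\in\mathcal N$.
- A function $\varphi\in\mathcal R$ is *dominated* if $\pm\varphi\le_{\mathcal P}\Gamma(\Delta x)^2$ for some constant $\Gamma$.
- $\mathcal U$ is the set of all $u\in\mathcal N$ for which $(\Delta u)^2$ is dominated.

The dominated functions form a linear space. By the parallelogram identity, $\mathcal U$ is also a linear space, and it contains $1$ and $x$. All these sets increase with $\mathcal P$. We call $\mathcal P$ *closed* if
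$$\alpha\in\mathcal U\quad\text{and}\quad1/\alpha\in\mathcal U\qquad\text{for every }\alpha\in\mathcal P.$$
This is the property that will make the cancellation in Section 4 terminate. To construct closed sets, we need three rules.

LEMMA 3.3. *The following hold for every multiplier set.*

(i) *If $h\in\mathcal H$ and $u,w\in\mathcal U$, then $h\,\Delta u\,\Delta w$ is dominated.*

(ii) *Let $u\in\mathcal N$ satisfy $h_0\Delta u=\sum_{i=1}^lh_i\Delta w_i$, where $h_i\in\mathcal H$ and $w_i\in\mathcal U$ for $i\ge1$, and $h_0-c\in\mathcal K$ for some $c>0$. Then $u\in\mathcal U$.*

(iii) *Let $\alpha\in\mathcal N$ be such that $\alpha-c$ and $\Gamma-\alpha$ are nonnegative combinations of elements of $\bar{\mathcal P}$, for some $c,\Gamma>0$. If $w\in\mathcal U$ and $\alpha w\in\mathcal U$, then $\alpha^iw\in\mathcal U$ for every integer $i$.*

*Proof.* Suppose that $\Gamma\pm h\in\mathcal K$. For $u,w\in\mathcal N$ and $\epsilon>0$, expanding
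$$(\Gamma\pm h)\big(\Delta(\epsilon u-w/\epsilon)\big)^2+(\Gamma\mp h)\big(\Delta(\epsilon u+w/\epsilon)\big)^2$$
shows that
$$\pm2h\,\Delta u\,\Delta w\ \le_{\mathcal P}\ \Gamma\epsilon^2(\Delta u)^2+\Gamma\epsilon^{-2}(\Delta w)^2.\tag{3.2}$$
This proves (i). For (ii), apply (3.2) with $\epsilon$ small to get
$$c(\Delta u)^2\ \le_{\mathcal P}\ h_0(\Delta u)^2=\sum_{i=1}^lh_i\,\Delta u\,\Delta w_i\ \le_{\mathcal P}\ \frac c2(\Delta u)^2+\Gamma'(\Delta x)^2$$
for some constant $\Gamma'$. Hence $u\in\mathcal U$.

Under the hypothesis of (iii), both
$$\alpha(x)\alpha(z)-c^2=(\alpha(x)-c)\alpha(z)+c(\alpha(z)-c)$$
and
$$\Gamma^2-\alpha(x)\alpha(z)=\Gamma(\Gamma-\alpha(x))+\alpha(x)(\Gamma-\alpha(z))$$
lie in $\mathcal K$. In particular $\alpha(x)\alpha(z)\in\mathcal H$, and clearly $\alpha(x)+\alpha(z)\in\mathcal H$. For every integer $i$ we have the identity
$$\Delta(\alpha^{i+2}w)-(\alpha(x)+\alpha(z))\,\Delta(\alpha^{i+1}w)+\alpha(x)\alpha(z)\,\Delta(\alpha^iw)=0.$$
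Now use (ii) inductively, upwards with $h_0=1$ and downwards with $h_0=\alpha(x)\alpha(z)$. □

The next proof uses Handelman's theorem [10] for a box: a polynomial that is strictly positive on a compact box is a nonnegative linear combination of products of the affine functions that define the facets of the box.

LEMMA 3.4. *For each $u\in\mathcal N$ there is a closed multiplier set for which $u\in\mathcal U$.*

*Proof.* Take $v$ and $F$ from Lemma 3.1, and let
$$p(x):=-F(x,1)F(x,-1).$$
For $x\in[0,1]$, the function $F(x,\cdot)$ increases strictly on $[-1,1]$ and vanishes at the interior point $v(x)$. Hence $p>0$ on $[0,1]$. Since $F(x,\pm1)=F(x,\pm1)-F(x,v)$, the product $(1-v)(1+v)$ divides $p$ in $\mathbb R[x,v]$.

Choose $\delta>0$ such that, with $J=[-\delta,1+\delta]$, we have $p>0$ on $J$ and $E>0$ on $J\times[-1,1]^2$. Let $\mathcal P$ consist of all products of at most $D$ factors taken from
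$$x+\delta,\qquad1+\delta-x,\qquad1+v,\qquad1-v.$$
Apply Handelman's theorem on $J^2\times[-1,1]^2$. For $D$ large enough, $E-c\in\mathcal K$ for some $c>0$, and $H$, $x$ and $v(z)$ belong to $\mathcal H$. By the same theorem on $J$, we may also suppose that $\alpha=p$ satisfies the hypothesis of Lemma 3.3(iii). So does $\alpha=2+v$. So do $\alpha=x+\delta$ and $\alpha=1+\delta-x$, because $x$ and $1-x$ belong to $\bar{\mathcal P}$.

By (3.1) and rule (ii), $v\in\mathcal U$. Since $\Delta(xv)=x\,\Delta v+v(z)\Delta x$, also $xv\in\mathcal U$. Rule (iii) with $\alpha=x+\delta$ and $w\in\{1,v\}$ gives $\mathbb R[x]+\mathbb R[x]v\subset\mathcal U$. With $\alpha=2+v$ and $w\in\mathbb R[x]$, it gives $\mathbb R[x,v]\subset\mathcal U$. Three more applications give
$$\mathbb R\Big[x,\ v,\ \frac1{x+\delta},\ \frac1{1+\delta-x},\ \frac1p\Big]\subset\mathcal U.$$
This ring contains $u$ and $1/(1\pm v)$. It therefore contains every element of $\mathcal P$ together with its reciprocal. □

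THEOREM 3.5. *Given a multiplier set $\mathcal P_0$ and finitely many elements of $\mathcal I^2$, there is a closed multiplier set $\mathcal P\supset\mathcal P_0$ for which all these elements are dominated.*

*Proof.* Write the given elements as finite sums of terms $f(x)g(z)\,\Delta u\,\Delta w$. Enlarge $\mathcal P_0$ by all the functions $\Gamma\pm f$ and $\Gamma\pm g$, where $\Gamma$ is so large that they are positive. Then $f(x)g(z)\in\mathcal H$, because
$$2\big(\Gamma^2\pm f(x)g(z)\big)=(\Gamma+f(x))(\Gamma\pm g(z))+(\Gamma-f(x))(\Gamma\mp g(z)).$$
Apply Lemma 3.4 to each of the functions $u$ and $w$, and to $\alpha$ and $1/\alpha$ for each $\alpha$ in the enlarged $\mathcal P_0$. Let $\mathcal P$ be the union of $\mathcal P_0$ and the finitely many closed sets so obtained. Since $\mathcal U$ increases with the multiplier set, $\mathcal P$ is closed. Each of the terms is dominated by Lemma 3.3(i). □

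## 4. Completing a curve to a central path

Let $Y$ be a positive definite Nash curve on $(0,\infty)$ that satisfies (2.2). We shall append blocks to $Y$ until (2.3) holds.

We first move the parameter to a compact interval. Let $q\ge2$ be a common denominator of the exponents in the Puiseux expansions of $Y$ at $0$ and at $\infty$. Put $e=0$ if $Y$ extends analytically to $\mu=0$, and $e=1$ otherwise. Define
$$r:=\frac{x^e}{1-x},\qquad\mu:=r^q-(1-e)r\qquad(0<x<1).$$
The map $x\mapsto\mu$ is an increasing Nash diffeomorphism of $(0,1)$ onto $(0,\infty)$, and we regard all curves as functions of $x$. The function $\mu^{-1/q}$ is an analytic local coordinate at $x=1$. At $x=0$ the same is true of $\mu^{1/q}$ if $e=1$, and of $\mu$ if $e=0$. Hence $Y$ is meromorphic in $x$ at both endpoints.

Put
$$\xi:=x^e(1-z),\qquad\eta:=(1-x)z^e,\qquad g_j:=\xi^j\eta^{q-2-j}\quad(0\le j\le q-2).$$
For both values of $e$,
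$$\xi=(1-x)(1-z)\,r(x),\qquad\eta=(1-x)(1-z)\,r(z),\qquad\xi-\eta=\Delta x.\tag{4.1}$$

The *defect* of a positive definite curve $W$ of order $k$ is
$$\begin{aligned}\Phi_W&:=(1-x)^q(1-z)^q\ \Delta W\bullet\Delta W^\sharp\\&\ =(1-x)^q(1-z)^q\big[k\mu(x)+k\mu(z)-W(x)\bullet W^\sharp(z)-W^\sharp(x)\bullet W(z)\big].\end{aligned}\tag{4.2}$$
It is symmetric in $x$ and $z$, additive over diagonal blocks, and unchanged when $W$ is replaced by $W^\sharp$. Condition (2.3) says that $\Phi_W=0$.

LEMMA 4.1. *Let $W$ be a positive definite Nash curve that is meromorphic at $x=0$ and $x=1$ and satisfies* (2.2). *Then*
$$\Phi_W=\sum_{j=0}^{q-2}g_j\varphi_j\qquad\text{with }\varphi_j\in\mathcal I^2.$$

*Proof.* By Lemma 2.2, the entries of $(1-x)^qW$ and $(1-x)^qW^\sharp$ are bounded. They are meromorphic at the endpoints, so they belong to $\mathcal N$. Thus $\Phi_W\in\mathcal R$. By (2.2), (4.1) and the inequality $\mu\le r^q$,
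$$|\Phi_W|=O(\xi^q+\eta^q)\qquad\text{on }[0,1]^2.$$
Hence all partial derivatives of $\Phi_W$ of order less than $q$ vanish at $(1,1)$, and also at $(0,0)$ if $e=1$.

Expand $\Phi_W$ by Lemma 3.2. The first line of (4.2) shows that $c_0=c_1=0$. By the preceding paragraph, $c_i(z)$ is divisible in $\mathcal N$ by $(z^e(1-z))^{q-i}$.

Let $\mathcal J$ be the ideal of $\mathcal R$ generated by $\xi$ and $\eta$. It contains $\Delta x$. It also contains $x^e(1-x)$ and $z^e(1-z)$, which are congruent to $\xi$ modulo $\Delta x$. Every $u\in\mathcal N$ is the sum of an affine function and a multiple of $x(1-x)$, so $\mathcal I\subset\mathcal J$. Consequently each term $c_i(z)(\Delta x)^i$ lies in $\mathcal J^{q-2}\mathcal I^2$, and so does the remainder in $\mathcal I^q$. The $g_j$ generate $\mathcal J^{q-2}$, which proves the lemma. □

We now compute the defects of the three kinds of blocks that will be used.

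The first is the scalar curve $r$. Since $r^\sharp=r^{q-1}-(1-e)$, relation (4.1) gives
$$\Phi_r=(\xi-\eta)(\xi^{q-1}-\eta^{q-1})=(\Delta x)^2\sum_{j=0}^{q-2}g_j.\tag{4.3}$$

The second has order two. For positive scalar curves $a,b$ and $u\in\mathcal N$, let
$$G=\begin{bmatrix}a&au\\au&au^2+b^\sharp\end{bmatrix}\succ0,\qquad\text{so that}\qquad G^\sharp=\begin{bmatrix}a^\sharp+bu^2&-bu\\-bu&b\end{bmatrix}.\tag{4.4}$$
Direct multiplication gives
$$G(x)\bullet G^\sharp(z)=a(x)a^\sharp(z)+b^\sharp(x)b(z)+a(x)b(z)(\Delta u)^2.\tag{4.5}$$
Put $m_j:=r^j/(1-x)^2$ for $0\le j\le q-2$. By (4.1),
$$(1-x)^q(1-z)^q\,m_j(x)\,m_{q-2-j}(z)=g_j.$$
Hence the choice $a=m_j\alpha$, $b=m_{q-2-j}\beta$ yields
$$\Phi_G=\Phi_{m_j\alpha}+\Phi_{m_{q-2-j}\beta}-(\tau+\tau^T),\qquad\tau:=g_j\,\alpha(x)\beta(z)(\Delta u)^2,\tag{4.6}$$
where $\tau^T(x,z):=\tau(z,x)$.

The third is the scalar curve $m_j/\alpha$, which serves as a companion to $m_j\alpha$. We have $m_j^\sharp=\theta\,m_{q-2-j}$, where
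$$\theta=x^2(1-x)^2\ \text{ if }e=1,\qquad\theta=(1-x)^2-(1-x)^{q+1}\ \text{ if }e=0.$$
From (4.2) and the identity $\alpha(x)/\alpha(z)+\alpha(z)/\alpha(x)=2-\Delta\alpha\,\Delta(1/\alpha)$, we obtain
$$\Phi_{m_j\alpha}+\Phi_{m_j/\alpha}=2\Phi_{m_j}+\big[g_j\theta(z)+g_{q-2-j}\theta(x)\big]\,\Delta\alpha\,\Delta(1/\alpha).\tag{4.7}$$

LEMMA 4.2. *There is a positive definite curve $W$ with $\Phi_W=0$ that is the direct sum of $Y$ and finitely many Nash blocks of order at most two. If $e=0$, then $W$ and $W^\sharp$ extend analytically to $\mu=0$.*

*Proof.* We begin by checking that Lemma 4.1 applies to the scalar curves
$$m_j,\qquad xm_j,\qquad(1-x)m_j\qquad(0\le j\le q-2).\tag{4.8}$$
Let $q_0=q$ if $e=1$ and $q_0=1$ if $e=0$. Then $\mu=\Theta(x^{q_0}(1-x)^{-q})$. Each curve $a$ in (4.8) has the form $x^i(1-x)^{-l}$ with $0\le i\le q_0$ and $0\le l\le q$. Thus $a$ and $a^\sharp$ are within constant factors of nondecreasing functions. It follows that $a(x)a^\sharp(z)=O(\mu(\max\{x,z\}))$, which is (2.2).

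Apply Lemma 4.1 to $Y$ and to the curves (4.8). By Theorem 3.5, there is a closed multiplier set $\mathcal P$ containing $2\pm\theta$ for which all the resulting coefficients $\varphi_j$ are dominated. Fix this set.

For each pair $(j,\alpha)$ with $0\le j\le q-2$ and $\alpha\in\bar{\mathcal P}$, define its *overhead* to be
$$\Phi_{m_j\alpha}\ \text{ if }\alpha\in\{x,1-x\},\qquad\Phi_{m_j\alpha}+\Phi_{m_j/\alpha}\ \text{ if }\alpha\in\mathcal P.$$
Number the pairs $1,\dots,L$, call their overheads $\psi_1,\dots,\psi_L$, and put $\psi_0:=\Phi_Y$.

Every $\psi_l$ has the form $\sum_jg_j\varphi_j$ with dominated $\varphi_j$. For $\psi_0$ and for overheads of the first kind, this holds by the choice of $\mathcal P$. For those of the second kind it follows from (4.7) and Lemma 3.3(i), since $\mathcal P$ is closed and $\theta(x),\theta(z)\in\mathcal H$.

By (4.3), there are therefore positive integers $N_l$ such that $N_l\Phi_r+\psi_l$ is a finite sum of terms $\tau$ as in (4.6), with $\alpha,\beta\in\bar{\mathcal P}$ and $u\in\mathcal N$. This sum is symmetric. Averaging it with its transpose and absorbing the factor $1/2$ into $(\Delta u)^2$, we get
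$$N_l\Phi_r+\psi_l=\sum_i(\tau_{li}+\tau_{li}^T),\qquad l=0,\dots,L.\tag{4.9}$$

Given such a term $\tau$ and a number $\lambda\ge0$, form the block $G$ of (4.6) with $\sqrt\lambda\,u$ in place of $u$. Append the scalar block $m_j/\alpha$ if $\alpha\in\mathcal P$, and the scalar block $m_{q-2-j}/\beta$ if $\beta\in\mathcal P$. Call the result $G(\tau,\lambda)$. Its defect is the sum of the overheads of $(j,\alpha)$ and $(q-2-j,\beta)$, minus $\lambda(\tau+\tau^T)$. The two overheads do not depend on $\lambda$.

Each of the finitely many terms in the system (4.9) thus names two pairs. For $l\ge1$, let $\lambda_l$ be the total number of times that pair $l$ is named, and put $\lambda_0=1$. Define
$$W:=Y\ \oplus\ \bigoplus_{l=0}^L\bigoplus_iG(\tau_{li},\lambda_l)\ \oplus\ rI_N,\qquad N:=\sum_{l=0}^L\lambda_lN_l.$$
By additivity and (4.9),
$$\Phi_W=\psi_0+\sum_{l=1}^L\lambda_l\psi_l-\sum_{l=0}^L\lambda_l(N_l\Phi_r+\psi_l)+N\Phi_r=0.$$

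Finally, let $e=0$. Then $Y$ is analytic at $0$, and so is $Y^\sharp$, which is meromorphic and bounded there. Each scalar block, and each function $a$ or $b$ used in (4.4), is analytic at $x=0$ with at most a simple zero. Its image under $\sharp$ is therefore analytic too. By (4.4), $W$ and $W^\sharp$ are analytic at $x=0$, and hence at $\mu=0$. □

We can now characterize the submatrices of central paths.

THEOREM 4.3. *A positive definite curve $Y(\mu)$, $\mu>0$, is a principal submatrix of the central path of some SDP if and only if it is Nash and*
$$Y(\mu)\bullet Y^\sharp(\nu)=O(\mu+\nu)\qquad(\mu,\nu>0).$$
*The SDP can be chosen strictly complementary if and only if, in addition, $Y$ extends analytically to $\mu=0$. In both cases the central path can be taken to be the direct sum of $Y$, $Y^\sharp$ and blocks of order at most two, and to satisfy* (2.4).

*Proof.* Necessity follows from Lemma 2.2 and the facts recalled in Section 2. For sufficiency, apply Lemma 2.3 to the curve $W$ of Lemma 4.2. □

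THEOREM 4.4. *For a curve $f:(0,\infty)\to\mathbb R^d$, the following are equivalent.*

(a) *There are an SDP and a linear map $\pi$ such that $f(\mu)=\pi(X(\mu))$ for all $\mu>0$.*

(b) *The curve $f$ is Nash and $\|f(\mu)\|=O(1+\mu)$.*

*The SDP can be chosen strictly complementary if and only if, in addition, $f$ extends analytically to $\mu=0$. In both cases its primal feasible matrices can be taken block diagonal with blocks of order at most two.*

*Proof.* Necessity follows as in Theorem 4.3. Suppose that $f$ is Nash and $\|f(\mu)\|\le\Gamma(1+\mu)$ with $\Gamma>0$. Let $Y$ be the diagonal matrix with entries
$$1+\mu,\qquad2\Gamma(1+\mu)+f_i(\mu)\quad(i=1,\dots,d).$$
Then $f$ is a linear image of $Y$, and $Y=\Theta(1+\mu)$. Hence
$$Y(\mu)\bullet Y^\sharp(\nu)=O\Big(\frac{(1+\mu)\nu}{1+\nu}\Big)=O(\mu+\nu),$$
and Theorem 4.3 applies. Since $Y$ is diagonal, all blocks of the resulting central path have order at most two. By Lemma 2.3 the feasible matrices lie in the affine hull of this path, so they have the same block structure. □

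The programs in Theorem 4.4 are thus second-order cone programs. The following example shows that blocks of order one would not suffice.

*Example.* Let $u(\mu)=\sqrt{1+\mu}$ and
$$W=(u+1)I_2\oplus\begin{bmatrix}1&u\\u&1+2\mu\end{bmatrix}.$$
Since $(u+1)^\sharp=u-1$, the first summand contributes $2(u(\mu)-u(\nu))^2$ to the left side of (2.3). The second is (4.4) with $a=b=1$, and by (4.5) it contributes the negative of this amount. So $\sqrt{1+\mu}$ is an entry of the central path of a strictly complementary SDP of order eight.

However, $u$ is not a linear image of the central path $(x(\mu),s(\mu))$ of any linear program. The reason is the reality phenomenon of [5]. Continue the path analytically through the upper half plane, avoiding its finitely many singularities, to a real value $\mu<-1$. The linear constraints are real and remain valid, so $\operatorname{Im}x$ is orthogonal to $\operatorname{Im}s$. Since $s_i=\mu/x_i$,
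$$0=\sum_i\operatorname{Im}x_i\,\operatorname{Im}s_i=-\mu\sum_i\frac{(\operatorname{Im}x_i)^2}{|x_i|^2}.$$
Hence $x$ is real at this value of $\mu$, while $\sqrt{1+\mu}$ is not.

## 5. Central paths in a prescribed feasible set

In Section 4 the feasible set was determined by the curve. We now prescribe it. Let $K\subset\mathbb R^d$ be compact and convex, and let $c^Ty$ be an objective that is not constant on $K$. After a translation and a scaling, its range on $K$ is $[0,1]$. Put $K_t:=\{y\in K:c^Ty=t\}$.

A *formulation* of $K$ consists of an affine subspace $\mathcal L\subset\mathcal S^n$ and an affine map $\pi:\mathcal L\to\mathbb R^d$ such that
$$\mathcal F:=\{X\in\mathcal L:X\succeq0\}$$
is compact, contains a positive definite matrix, and satisfies $\pi(\mathcal F)=K$. Put $\ell(X):=c^T\pi(X)$. Minimizing $\ell$ over $\mathcal F$ is an SDP, and it satisfies Assumption 2.1 because $\mathcal F$ is compact. The formulation is *strictly complementary* if this SDP is.

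For $0<t<1$, let $\hat X(t)$ maximize $\log\det X$ on $\mathcal F_t:=\{X\in\mathcal F:\ell(X)=t\}$. Then $X(\mu)=\hat X(\ell(X(\mu)))$. The curve $\hat X$ consists of the central paths for minimizing and for maximizing $\ell$, joined at the analytic center of $\mathcal F$. We call
$$\gamma(t):=\pi(\hat X(t)),\qquad0<t<1,$$
the *projected central path* of the formulation.

A curve with $\gamma(t)\in K_t$ for $0<t<1$ is called *deep* if there is an $\epsilon>0$ such that
$$\gamma(t)+\epsilon(\gamma(t)-y)\in K\qquad\text{for all }t\in(0,1)\text{ and }y\in K_t.\tag{5.1}$$
In other words, the slices $K_t$ have uniformly bounded asymmetry about the curve. This condition does not refer to any formulation.

We shall use a standard property of analytic centers. If $X'\succ0$ maximizes $\log\det$ on an affine section of the positive semidefinite cone in $\mathcal S^n$, then every $X$ in that section satisfies $X\bullet(X')^{-1}=n$, and therefore
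$$X\preceq nX'.\tag{5.2}$$
The first step is to lift a deep curve to a given formulation.

LEMMA 5.1. *Fix a formulation of $K$, and let $\gamma$ be a deep Nash curve. Then $\log\det$ has a unique maximizer $X_0(t)\succ0$ on the fiber $\mathcal F\cap\pi^{-1}(\gamma(t))$. The curve $X_0$ is Nash, and there is an integer $M\ge2$ such that*
$$X\preceq MX_0(t)\qquad\text{for all }t\in(0,1)\text{ and }X\in\mathcal F_t.\tag{5.3}$$

*Proof.* Let $X\in\mathcal F_t$. By (5.1) there is an $X'\in\mathcal F$ with $\pi(X')=\gamma(t)+\epsilon(\gamma(t)-\pi(X))$. The matrix $X''=(\epsilon X+X')/(1+\epsilon)$ lies in the fiber, and $X\preceq(1+1/\epsilon)X''$. Taking $X\succ0$ shows that the fiber contains a positive definite matrix, so $X_0(t)$ exists and is unique. By (5.2), $X''\preceq nX_0(t)$, which gives (5.3).

The affine space $\pi^{-1}(\gamma(t))$ has the form $P(t)+\mathcal V$, where $\mathcal V$ is a fixed linear space and $P(t)$ is an affine function of $\gamma(t)$. Hence $X_0$ is analytic by the implicit function theorem, and semialgebraic by the Tarski-Seidenberg theorem. □

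Under strict complementarity, the estimates (2.1) show that this lift preserves analyticity at the endpoint.

LEMMA 5.2. *If the formulation in Lemma 5.1 is strictly complementary and $\gamma$ extends analytically to $t=0$, then so does $X_0$.*

*Proof.* We have $\ell(X)=X\bullet Z^*$ on $\mathcal L$. Thus (2.1) gives
$$\ell(X(\mu))=\Theta(\mu)\qquad(0<\mu<1).\tag{5.4}$$
Put $t=\rho^2$ and $T=I\oplus\rho I$, with blocks indexed by $B$ and $N$. By (2.1) and (5.4), $T^{-1}\hat X(\rho^2)T^{-1}=\Theta(1)$ for small $\rho>0$. By (5.2) and (5.3), $\hat X/M\preceq X_0\preceq n\hat X$. Hence
$$\tilde X(\rho):=T^{-1}X_0(\rho^2)T^{-1}=\Theta(1)\qquad\text{for small }\rho>0.$$

Choose a basis of $\{V\in\mathcal V:V_U=0,\ V_N=0\}$. Extend it first to a basis of $\{V\in\mathcal V:V_N=0\}$ and then to a basis of $\mathcal V$. Multiply the matrices $T^{-1}VT^{-1}$ in these three groups by $1$, $\rho$ and $\rho^2$ respectively. The resulting matrices $V_i(\rho)$ are polynomial in $\rho$. They form a basis of $T^{-1}\mathcal VT^{-1}$ for $\rho\ne0$, and they remain linearly independent at $\rho=0$.

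Let $\tilde P(\rho)$ be the component of $T^{-1}P(\rho^2)T^{-1}$ orthogonal to all $V_i(\rho)$. It is meromorphic at $0$. For $\rho>0$ it equals the same component of $\tilde X(\rho)$, which is bounded. Hence $\tilde P$ is analytic at $0$.

Consider the equations
$$V_i(\rho)\bullet\Big(\tilde P(\rho)+\sum_j\lambda_jV_j(\rho)\Big)^{-1}=0\qquad\text{for all }i.$$
Any limit point of $\tilde X(\rho)$ as $\rho\downarrow0$ gives a solution at $\rho=0$ for which the matrix in parentheses is positive definite. The Jacobian with respect to $\lambda$ is negative definite there. So this solution extends to an analytic, positive definite solution for $\rho$ near $0$.

For $\rho\neq0$, multiplying that matrix by $T$ on both sides gives a positive definite critical point of $\log\det$ on $P(\rho^2)+\mathcal V$, which must be $X_0(\rho^2)$. Thus $X_0(\rho^2)$ extends to an even analytic function of $\rho$, and $X_0$ is analytic at $t=0$. □

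THEOREM 5.3. *Suppose that $K$ has a formulation, and let $\gamma(t)\in K_t$ for $0<t<1$.*

(a) *The curve $\gamma$ is the projected central path of some formulation of $K$ if and only if it is Nash and deep. If $K$ has a formulation by block diagonal matrices with blocks of order at most $p$, then blocks of order at most $\max\{p,2\}$ suffice.*

(b) *Suppose that $K$ has a strictly complementary formulation. Then $\gamma$ is the projected central path of some strictly complementary formulation of $K$ if and only if it is Nash and deep and extends analytically to $t=0$.*

*Proof.* We first prove necessity. The curve $\hat X$ is Nash, by the argument used in Lemma 5.1. By (5.2), $\hat X(t)+(\hat X(t)-X)/n\succeq0$ for all $X\in\mathcal F_t$. Hence (5.1) holds with $\epsilon=1/n$. In the strictly complementary case, $X(\mu)$ is analytic at $0$, and by (5.4) the function $t=\ell(X(\mu))$ has an analytic inverse near $0$. So $\hat X$ is analytic at $t=0$.

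For sufficiency in (a), start from any formulation and take $X_0$ and $M$ from Lemma 5.1. Let $s,t\in(0,1)$. If $t\ge s$, then $\mathcal F_s$ contains a convex combination of $X_0(t)$ and a minimizer of $\ell$ in which $X_0(t)$ has weight $s/t$. If $t\le s$, the same holds with a maximizer and weight $(1-s)/(1-t)$. By (5.3),
$$X_0(t)\preceq M\max\Big\{\frac ts,\ \frac{1-t}{1-s}\Big\}X_0(s).$$
Now put $\mu=t/(1-t)$, $\nu=s/(1-s)$ and $Y(\mu)=X_0(t)/(1-t)$. The last inequality becomes
$$Y(\mu)\preceq M\max\{\mu/\nu,1\}\,Y(\nu),$$
so $Y$ satisfies (2.2).

Apply Theorem 4.3 to the direct sum of $M$ copies of $Y$. Let $Q(\mu)$ be the resulting central path, and write
$$S(t):=(1-t)Q(\mu)=X_0(t)\oplus\dots\oplus X_0(t)\oplus R(t).$$
Identity (2.4) for $Q$ reads
$$S(t)\bullet S(s)^{-1}=k\Big(\frac ts+\frac{1-t}{1-s}\Big).\tag{5.5}$$

Let $\mathcal E$ be the affine hull of the pairs $(X_0(t),R(t))$, $0<t<1$. Let $\mathcal L'$ be the affine space of all matrices $S=X_1\oplus\dots\oplus X_M\oplus R$ such that
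$$X_1,\dots,X_M\in\mathcal L,\qquad\ell(X_1)=\dots=\ell(X_M),\qquad(\bar X,R)\in\mathcal E,$$
where $\bar X$ is the average of the $X_i$. Put $\pi'(S)=\pi(X_1)$, and let $\mathcal F'$ be the set of positive semidefinite matrices in $\mathcal L'$. It contains the positive definite matrices $S(t)$. We claim that
$$S\bullet S(s)^{-1}=k\Big(\frac{\ell(X_1)}s+\frac{1-\ell(X_1)}{1-s}\Big)\qquad\text{for all }S\in\mathcal L'.\tag{5.6}$$
Indeed, $\ell(X_1)=\ell(\bar X)$, so both sides are affine functions of $(\bar X,R)$. By (5.5) they agree on the curve that spans $\mathcal E$.

The right side of (5.6) is bounded on $\mathcal F'$ and $S(s)^{-1}\succ0$, so $\mathcal F'$ is compact. Clearly $\pi'(\mathcal F')\subset K$. Conversely, for $X\in\mathcal F_t$ with $0<t<1$, take
$$X_1=X,\qquad X_2=\dots=X_M=\frac{MX_0(t)-X}{M-1},\qquad R=R(t).$$
By (5.3) this is a point of $\mathcal F'$. Thus $\pi'(\mathcal F')$ contains every $K_t$ with $0<t<1$, and by compactness it equals $K$. So $(\mathcal L',\pi')$ is a formulation of $K$.

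By (5.6), the gradient $S(s)^{-1}$ of $\log\det$ at $S(s)$ has a constant inner product with the points of $\mathcal F'$ of objective value $s$. Hence $S(s)$ maximizes $\log\det$ on this slice. Since $\pi'(S(s))=\gamma(s)$, the projected central path is $\gamma$. The statement on block sizes follows from the form of $Q$ given in Theorem 4.3.

For sufficiency in (b), start from a strictly complementary formulation. By Lemma 5.2, $Y$ is analytic at $0$. By Lemmas 4.2 and 2.3, so are $Q$ and $Q^\sharp$, and
$$Q(0)Q^\sharp(0)=0,\qquad Q(0)+Q^\sharp(0)\succ0.$$
We have $Q(0)=S(0)\in\mathcal F'$ and $sS(s)^{-1}=Q^\sharp(\nu)$. Multiplying (5.6) by $s/k$ and letting $s\downarrow0$ gives
$$S\bullet Q^\sharp(0)/k=\ell(X_1)\qquad\text{for all }S\in\mathcal L'.$$
Hence $Q^\sharp(0)/k$ is dual feasible for the new formulation, and it is strictly complementary to $S(0)$. □

*Example.* Let $K=[0,1]^2$, with objective $y_1$. By Theorem 5.3, the projected central paths of the square are exactly the curves $(t,g(t))$ with $g$ Nash on $(0,1)$ and $0<\inf g\le\sup g<1$. Take $g(t)=(1+t^{1/j})/3$ for an integer $j\ge2$. The distance from this curve to the optimal edge is $t$, while the distance to its limit is $\Theta(t^{1/j})$. The projected path can therefore be tangent to the optimal face to any order. By part (b), this never happens in a strictly complementary formulation.

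Theorem 5.3 also shows that the logarithmic barrier can reproduce the paths of other barriers.

COROLLARY 5.4. *Suppose that $K$ has a formulation and a nonempty interior. Let $\Psi$ be a self-concordant barrier for $K$ that is analytic and has a semialgebraic gradient. Then the curve of minimizers of $\Psi$ on the slices $K_t$, $0<t<1$, is the projected central path of some formulation of $K$.*

*Proof.* The Hessian of $\Psi$ is positive definite because $K$ is bounded. So the curve is Nash, as in Lemma 5.1. Let $\vartheta$ be the parameter of the barrier. By [14, Theorem 2.1.1 and Proposition 2.3.2], the slice $K_t$ contains the unit Dikin ellipsoid at the minimizer and is contained in the concentric ellipsoid of radius $1+3\vartheta$. Hence the curve is deep. □

If $K$ is a polytope, the corollary applies to the volumetric barrier of Vaidya [16]. Its gradient is rational, and a multiple of it is a self-concordant barrier [14, Section 5.5]. In this case blocks of order at most two suffice.

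## 6. Conclusions

We have characterized the linear images of SDP central paths by two conditions: they are Nash, and they grow at most linearly. Strict complementarity adds exactly one more, namely analyticity at $\mu=0$. Any property shared by the linear images of all central paths, in all dimensions, is therefore a consequence of these conditions. For a fixed compact problem, the growth bound is replaced by the geometric condition (5.1).

Our constructions use additional variables, and the formulation in Theorem 5.3 depends on the objective as well as on the curve. We have not bounded its order $n$. The proof of necessity shows that $n\ge1/\epsilon$, where $\epsilon$ is the largest constant for which (5.1) holds. An upper bound in terms of this constant, the degree of the curve and the location of its complex singularities would require an effective version of Lemma 3.4.
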